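# Length Generalization via Weighted Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

*Length generalization* asks that a model trained on short sequences remain accurate on long ones. Awasthi, Gupta and Kumar (2025) derived it from robustness on short random restrictions of long inputs. Their theorem covers one attention head in one layer with no MLP, needs a nearly maximal margin, and loses a factor $O(N/n)$ in the error between lengths $n$ and $N$.

We remove all three limitations by letting each retained token carry a multiplicity, which enters attention as an additive bias. We construct a single model-independent perturbation that serves all causal transformers of depth $L$ without positional encodings, with any number of heads and with MLPs. Error $\varepsilon$ at any margin $\gamma\in(0,1]$ on the perturbed inputs implies error $\varepsilon$ at length $N$, and a converse holds. The perturbed inputs have length $O(\lambda^4|\Sigma|\log N)^L/\gamma$, where $\Sigma$ is the alphabet and $\lambda$ is polynomial in the weight norms. For bounded attention scores, the length is independent of $N$ and remains polynomial in the norms.

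Lower bounds show that multiplicities are necessary and that the exponents of $|\Sigma|$ and $1/\gamma$ are optimal, the latter among deterministic perturbations. We also find the optimal margin and error factor for the original one-layer theorem.

## 1 Introduction

Transformers are usually trained on short sequences and then asked to handle longer ones, and on algorithmic tasks they often fail to do so (Anil et al., 2022; Kazemnejad et al., 2023). It is therefore useful to have conditions that can be checked, and trained for, at a small length $n$ and that guarantee accuracy at a large length $N$.

Awasthi et al. (2025) gave such a condition for sparse tasks, in which a few *anchor* tokens determine the answer. They shorten a long input by keeping its anchors and about $n$ random other tokens. Consider a one-layer, one-head, attention-only model with value matrix $V$, and let $N\le cn$ with $c>1$. Their main theorem says that if, with probability $1-\varepsilon$, the margin on the shortened input exceeds some

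$$\gamma>2\|V\|\Big(1-\frac1{4c}\Big),\tag{1}$$

then the error at length $N$ is $O(\varepsilon N/n)$. They leave deeper architectures open. The other two limitations are also substantial. The bound is empty once $N\ge n/\varepsilon$, and (1) cannot hold for a task with three likely outputs (Remark 3.6).

**Our results.** We strengthen this theorem in its own setting, show that this setting allows nothing more, and then go beyond it.

1. Our main result (Theorem 3.1) holds for every depth, any number of heads, MLPs, and an arbitrarily small margin. The error does not grow at all from length $n$ to length $N$. At fixed depth, $n$ is polynomial in the weight norms, the alphabet size and $1/\gamma$, uniformly in $N$. The theorem uses a *weighted* perturbation, computed from the input alone. The model is unchanged at test time.

2. For the original perturbation and model, we lower the required margin to $2\|V\|\frac{k-1}{k+1}$, where $k\le\lceil c\rceil$, and bound the error by $\varepsilon N/n$ (Theorem 3.4). For doubling the length, the requirement falls from $\frac74\|V\|$ to $\frac23\|V\|$.

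3. This error factor is optimal, and so is this margin when the sampling rate is $1/k$. Once an MLP is allowed, any unweighted perturbation must have length exponential in the size of the attention scores (Theorem 4.1). Hence the main result requires a change of perturbation.

4. The factors $|\Sigma|^L$ and $\lambda^{\Theta(L)}/\gamma$ in our length bound are both needed, the second for deterministic perturbations (Theorems 4.2 and 4.3).

Section 2 sets up the framework, Section 3 gives the generalization bounds, and Section 4 gives the lower bounds. The appendices prove the two technical tools.

### 1.1 Related Work

**Empirical Work.** Auxiliary tasks were used for length generalization by Awasthi and Gupta (2023) and Awasthi et al. (2025). The latter experiment with multi-head models of depth two and four, with MLPs and without positional encodings. Such architectures fall outside their theorem and inside ours. Ruoss et al. (2023) imitate long inputs by randomizing the positions of short ones. Adding the logarithm of a token's multiplicity to its attention score is the *proportional attention* of Bolya et al. (2023), who merge tokens according to the model's own activations.

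**Theoretical Work.** Huang et al. (2025) prove asymptotic length generalization, and Golowich et al. (2025) derive guarantees from sparsity. The closest quantitative work is that of Izzo et al. (2025), whose strategy of simulating a long input by a short one we share. For two layers and accuracy $\gamma$, their bound on the training length is at least cubic in $1/\gamma$ and exponential in the weight norms. They use ordinary strings and allow local positional biases, which we do not. With multiplicities we obtain every depth, nearly linear dependence on $1/\gamma$, and polynomial dependence on the norms.

Levin and Chandrasekaran (2026) get accuracy $O(n^{-1/2})$ by uniform sampling, for permutation-invariant transformers. Henry et al. (2026) treat deep fixed-precision models, with bounds that depend on the number format. Yang et al. (2026) show that exact agreement of transformers has no computable length bound. We avoid this obstacle by using a margin and Lipschitz bounds. Coresets for attention (e.g., Chen et al., 2026; Gong et al., 2026) thin out the keys and values of a given layer. We thin out the input, once, for all layers of all models in a class.

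**Techniques.** Bounding the largest possible influence of each item is the idea of sensitivity (Langberg and Schulman, 2010). Geometrically growing groups appear in exponential histograms (Datar et al., 2002). Our summation by parts is the argument behind Koksma's inequality, and we use an attention sink (Xiao et al., 2024) as a proof device. The dilution of attention behind Theorem 4.1 is well known (Veličković et al., 2025).

## 2 A Framework for Weighted Perturbations

Let $\Sigma$ and $\Gamma$ be finite alphabets, let $\perp$ mark the end of the input, and put $q=|\Sigma|+1$. Inputs of length $N$ come from an arbitrary distribution $\mathcal D_N$.

### 2.1 Modeling Single-Token Outputs

The notions in this subsection are due to Awasthi et al. (2025). To compute $f:\Sigma^*\to\Gamma$, a model reads $\mathbf x\circ\perp$ and forms a final state $z_\perp$. It answers with the $j\in\Gamma$ that maximizes $\langle z_\perp,d_j\rangle$, where the $d_j$ are unit vectors. Its *margin* is
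$$\min_{j\ne f(\mathbf x)}\langle z_\perp,\,d_{f(\mathbf x)}-d_j\rangle .$$

**Definition 2.1 (Goodness).** A model is *$(\varepsilon,\gamma)$-good* on a distribution if its margin is at most $\gamma$ with probability at most $\varepsilon$. Goodness *at length $N$* refers to $\mathcal D_N$.

**Definition 2.2 (Sparsity).** The function $f$ is *$s$-sparse* if every $\mathbf x$ has a set $A(\mathbf x)$ of $s$ positions, its *anchors*, such that deleting any other positions preserves $f(\mathbf x)$.

**Definition 2.3 (Uniform Perturbation).** Let $p=n/(N-s)\le 1$. The *$(N,n)$-perturbation* draws $\mathbf x\sim\mathcal D_N$, retains the anchors, and retains every other position independently with probability $p$. A model is *$(N,n)$-robust* with parameters $(\varepsilon,\gamma)$ if it is $(\varepsilon,\gamma)$-good both on this distribution and on $\mathcal D_n$.

### 2.2 Modeling Depth and Multiplicities

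**Definition 2.4 (Transformers).** Let $L\ge1$, $\lambda\ge1$ and $\beta\in[0,\infty]$. A model in $\mathcal T(L,\lambda,\beta)$ has state spaces $\mathcal X_0,\dots,\mathcal X_L$, which are subsets of Euclidean spaces, and it embeds each symbol in $\mathcal X_0$.

Layer $\ell$ has finitely many heads. Head $h$ has a real score function $\sigma_h$ on $\mathcal X_{\ell-1}^2$ with $|\sigma_h|\le\beta$, and a value map $v_h$ from $\mathcal X_{\ell-1}$ to a Euclidean unit ball. An update map $F_\ell$ sends a state in $\mathcal X_{\ell-1}$ and one vector from each ball to a state in $\mathcal X_\ell$. We require
$$\begin{aligned}
|\sigma_h(u,z)-\sigma_h(u',z')|&\le\lambda(\|u-u'\|+\|z-z'\|)\qquad\text{(only for }\ell\ge2),\\
\|v_h(z)-v_h(z')\|&\le\lambda\|z-z'\|,\\
\|F_\ell(u,(o_h)_h)-F_\ell(u',(o'_h)_h)\|&\le\lambda\big(\|u-u'\|+\max_h\|o_h-o_h'\|\big).
\end{aligned}$$

The map $F_\ell$ contains the output projections, the residual connections and the MLP. Take a standard pre-norm transformer with Lipschitz activations and normalization $u\mapsto u/\sqrt{\|u\|^2+\xi}$. It belongs to this class with $\lambda$ and $\beta$ polynomial in the weight norms, the number of heads and $1/\xi$. The width plays no other role.

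A *weighted sequence* is a word $\mathbf y$ with integer multiplicities $m_i\ge0$. Positions with $m_i=0$ are deleted, and the others are *kept*. The state $z_j^0$ is the embedding of $y_j$. At each kept position $j$, layer $\ell$ computes
$$o_{h,j}=\frac{\sum_{i\le j}m_i\,e^{\sigma_h(z_j^{\ell-1},z_i^{\ell-1})}\,v_h(z_i^{\ell-1})}{\sum_{i\le j}m_i\,e^{\sigma_h(z_j^{\ell-1},z_i^{\ell-1})}},\qquad z_j^\ell=F_\ell\big(z_j^{\ell-1},(o_{h,j})_h\big).\tag{2}$$
This is the usual causal forward pass on the kept tokens, with $\ln m_i$ added to the score of key $i$. Write $\mathcal M(\mathbf y,m)$ for the final state at the last position. An ordinary input has $m=\mathbf 1$.

**Definition 2.5 (Weighted Perturbation).** A *weighted perturbation* $\Pi$ assigns multiplicities in $\{0,\dots,N\}$ to each $\mathbf x\in\Sigma^N$ and keeps all anchors. It may be randomized, but it does not depend on the model. The symbol $\perp$ has multiplicity one, and the label remains $f(\mathbf x)$.

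## 3 Length Generalization Bounds

Fix $L,\lambda,\beta$ and a margin $\gamma\in(0,1]$. Define
$$\eta=\frac{\gamma}{18(4\lambda^2)^L},\qquad Z=\frac{12\lambda^2q\,e^{2\beta}}{\eta},\qquad G_*=2L\ln(LZ).$$
Thus $G_*=O\big(L\beta+L^2\log(2\lambda)+L\log(q/\gamma)\big)$, and $G_*=\infty$ if $\beta=\infty$. For words of length $T$, our training length is
$$n(T)=\frac9\gamma\,\big(48\lambda^4q\,G\big)^L,\qquad\text{where } G=\min\{1+\ln T,\;G_*\}.\tag{3}$$

**Theorem 3.1 (Single-Token Generalization).** *Let $f$ be $s$-sparse. For every $N$ there is a deterministic weighted perturbation $\Pi$, keeping at most $n(N+1)+s$ input symbols, such that the following hold for every $\mathcal D_N$, every $\mathcal M\in\mathcal T(L,\lambda,\beta)$ and all $\varepsilon,\gamma'\ge0$.*

*(a) If $\mathcal M$ is $(\varepsilon,\gamma'+\gamma)$-good on $\Pi(\mathcal D_N)$, then it is $(\varepsilon,\gamma')$-good at length $N$.*

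*(b) If $\mathcal M$ is $(\varepsilon,\gamma'+\gamma)$-good at length $N$, then it is $(\varepsilon,\gamma')$-good on $\Pi(\mathcal D_N)$.*

Taking $\gamma'=0$ in (a) gives error at most $\varepsilon$ at length $N$. Part (b) shows that the hypothesis is also necessary, up to the slack in the margin. For finite $\beta$, a single training length serves every $N$. For $\beta=\infty$ the length is polylogarithmic in $N$, and the first-layer key and query matrices are unrestricted, as in Awasthi et al. (2025).

Sparsity only ensures that the short input determines its own label. For an arbitrary $f$, the theorem holds with no anchors and with the label inherited from $\mathbf x$.

The proof rests on the following statement about individual words.

**Theorem 3.2 (Compression Bound).** *Let $\mathbf y$ be a word of length $T$ over $q$ letters, and let $A\subseteq[T]$ contain $T$. There are multiplicities $m$ that keep $A$ and at most $n(T)$ other positions, such that*
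$$\|\mathcal M(\mathbf y,m)-\mathcal M(\mathbf y,\mathbf 1)\|\le\gamma/2\qquad\text{for all }\mathcal M\in\mathcal T(L,\lambda,\beta)\text{ simultaneously.}$$
*Each $m_i$ is at most the number of occurrences of $y_i$ in $\mathbf y$, and $m$ can be computed in one pass over $\mathbf y$.*

We prove this in Appendix A. The idea is that the $r$-th of a group of nearly equal keys can receive only $O(1/r)$ of the attention, however large the scores are. So it can move the states of the next layer by only $O(1/r)$, up to powers of $\lambda$. Harmonic sums are logarithmic, so the next layer again splits into few groups of nearly equal states. These groups can be found without knowing the model, and within each group it suffices to keep geometrically spaced members.

*Proof of Theorem 3.1.* Apply Theorem 3.2 to $\mathbf x\circ\perp$ with $A=A(\mathbf x)\cup\{N+1\}$. Since $\perp$ occurs once, it has multiplicity one, so this defines a weighted perturbation. As $\|d_{f(\mathbf x)}-d_j\|\le2$, the margins on $\mathbf x$ and on $\Pi(\mathbf x)$ differ by at most $\gamma$. Whenever one of them is at most $\gamma'$, the other is at most $\gamma'+\gamma$. Taking probabilities over $\mathbf x$ gives both parts. $\square$

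Theorem 3.2 also gives a worst-case guarantee of the kind studied by Izzo et al. (2025). If two models in the class agree within $\delta$ on all weighted sequences with at most $n(T)+1$ kept positions, then they agree within $\delta+\gamma$ on all words of length $T$.

### 3.1 Extension to Multi-Token Outputs

Now let $f(\mathbf x)$ be a sequence, and set $q=|\Sigma\cup\Gamma|+1$. The $t$-th output token is predicted from the context $\mathbf x\circ\perp\circ f(\mathbf x)_{<t}$. Suppose all contexts have length at most $T$ and at most $s$ anchors. Compress each one by Theorem 3.2, keeping its anchors and its last position. At most $n(T)+s+1$ tokens remain.

**Theorem 3.3 (Multi-Token Generalization).** *Suppose that, with probability at least $1-\varepsilon$ over $\mathbf x\sim\mathcal D_N$, the model $\mathcal M\in\mathcal T(L,\lambda,\beta)$ has margin greater than $\gamma$ on all compressed contexts of $\mathbf x$. Then greedy decoding produces $f(\mathbf x)$ with probability at least $1-\varepsilon$.*

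*Proof.* For such an $\mathbf x$, Theorem 3.2 gives a positive margin on every full context. By induction on $t$, each generated token is correct. $\square$

### 3.2 Optimal Bounds for Uniform Perturbations

We now return to the one-layer attention-only model of Awasthi et al. (2025), where the bounds need not depend on the alphabet. The embeddings $e_x$ are unit vectors, and with several heads
$$z_\perp=\sum_h\frac{\sum_iw_{hi}V_he_{x_i}}{\sum_iw_{hi}},\qquad w_{hi}=\exp\langle K_he_{x_i},Q_he_\perp\rangle .$$
As in their analysis, $i$ ranges over the input positions. Let $R_h=2\|V_h\|$ and $R=\sum_hR_h>0$.

**Theorem 3.4 (One-Layer Generalization).** *Let $f$ be $s$-sparse with $s\ge1$, and let $p=n/(N-s)$ and $k=\lceil1/p\rceil$.*

*(a) A one-head model that is $(\varepsilon,\gamma)$-good on the $(N,n)$-perturbation, with $\gamma\ge R\,\frac{k-1}{k+1}$, is $(\varepsilon/p,0)$-good at length $N$.*

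*(b) For any number of heads, the same holds if $\gamma\ge R(1-1/k)$.*

*(c) Give each anchor multiplicity $1$. Independently give each other position multiplicity $k$ with probability $1/k$, and delete it otherwise. For every $\gamma\ge0$, a one-head model that is $(\varepsilon,\gamma)$-good on this perturbation is $(k\varepsilon,\gamma)$-good at length $N$.*

If $N\le cn$, then $1/p\le N/n$ and $k\le\lceil c\rceil<2c$. So the thresholds in (a) and (b) are both below (1), and each part implies Theorem 3.1 of Awasthi et al. (2025).

We follow the outline of their proof, using a sharper form of their anti-concentration bound for independent sampling. Write $a(S)=\sum_{i\in S}a_i$.

**Lemma 3.5 (Anti-Concentration).** *Let $a_1,\dots,a_N\ge0$, and let $S$ contain each index independently with probability at least $p>0$. Then $\Pr\big[a(S)\ge a([N])/\lceil1/p\rceil\big]\ge p$.*

The proof is in Appendix B. The case of integer $1/p$ is due to Alon, Emek, Feldman and Tennenholtz (see Liu, 2026, §1.1), and part (c) uses their random coloring.

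*Proof of Theorem 3.4.* Call $\mathbf x$ *bad* if its margin is at most $0$, or at most $\gamma$ in part (c). Fix a bad $\mathbf x$ and an output $j\neq f(\mathbf x)$ that attains the margin. Put $\alpha_{hi}=\langle V_he_{x_i},d_{f(\mathbf x)}-d_j\rangle\in[-R_h,R_h]$. The set $S$ of retained positions is nonempty, and the margin on it is at most
$$\operatorname{gap}(S)=\sum_h\frac{\sum_{i\in S}w_{hi}\alpha_{hi}}{w_h(S)}.$$
It suffices to show that the perturbed margin is at most $\gamma$ with probability at least $p$, or $1/k$ in part (c). Averaging over $\mathbf x$ then bounds the probability of a bad input by $\varepsilon/p$, or by $k\varepsilon$.

(a) Let $a_i=w_i(R-\alpha_i)\geq 0$ and $g_i=w_i(R+\alpha_i)\ge0$. Then
$$\operatorname{gap}(S)=R\,\frac{g(S)-a(S)}{g(S)+a(S)},$$
so badness gives $a([N])\ge g([N])$. By Lemma 3.5, with probability at least $p$ we have $k\,a(S)\ge a([N])\ge g(S)$. In that event $\operatorname{gap}(S)\le R\frac{k-1}{k+1}$.

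(b) Let $a_i=\sum_hw_{hi}(R_h-\alpha_{hi})/w_h([N])\ge0$. Since $w_h(S)\le w_h([N])$, we have $R-\operatorname{gap}(S)\ge a(S)$, with equality for $S=[N]$. Hence $a([N])\ge R$, and Lemma 3.5 gives $\operatorname{gap}(S)\le R-R/k$ with probability at least $p$.

(c) Let $u_i=w_i(\alpha_i-\gamma)$, so that $u([N])\le0$. Color the non-anchors independently and uniformly with $k$ colors, giving classes $S_1,\dots,S_k$. The numbers $u(A(\mathbf x))+k\,u(S_t)$ have average $u([N])$, so one of them is nonpositive. For that color the weighted margin is at most $\gamma$. Each $S_t$ is distributed as the set of kept non-anchors, so a union bound gives probability at least $1/k$. $\square$

For $p\le1/3$, Liu (2026, Theorem 1.1) shows that $\Pr[\sum_i a_iB_i\ge p\sum_ia_i]\ge p$ for positive $a_i$ and independent Bernoulli$(p)$ variables $B_i$, as conjectured by Milojević and Sudakov (2026). Using this in place of Lemma 3.5 replaces $k$ by $1/p$ in (a) and (b) for that range. Nothing else here depends on it.

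**Remark 3.6.** Consider a one-head model and three outputs whose decoder vectors have mean $\bar d$. Since $\sum_j\|d_j-\bar d\|^2\le3$, one of them has $\|d_j-\bar d\|\le1$. On inputs labeled $j$, averaging over the two rivals bounds the margin by $\frac32\langle z_\perp,d_j-\bar d\rangle\le\frac32\|V\|$. So if each of the three labels has probability above $\varepsilon$, no model is $(\varepsilon,\gamma)$-good with $\gamma$ as in (1). Theorems 3.1 and 3.4(c) have no such restriction.

### 3.3 A Training Recipe

Theorem 3.1 suggests the following variant of robust training.

1. *Compress:* draw long inputs and apply $\Pi$. This requires no evaluation of the model.
2. *Train:* fit the short weighted sequences as an auxiliary task, with bias $\ln m_i$ on key $i$, while keeping the model in $\mathcal T(L,\lambda,\beta)$. The data remain valid as the parameters change.
3. *Certify:* on fresh compressed inputs, estimate the probability that the margin is at most $\gamma$. This probability bounds the error at length $N$.

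## 4 Lower Bounds

In this section there are two outputs and the final state is a scalar. The correct output has decoder $+1$ and the other has decoder $-1$, so the margin is $2z_\perp$. The distribution $\mathcal D_N$ is a point mass on a word $\mathbf x$.

### 4.1 Unweighted Perturbations

**Theorem 4.1 (Limits of Unweighted Perturbations).** *Let $f$ be the $1$-sparse function that tests whether $a$ occurs in a word over $\{a,b\}$.*

*(a) For all $n<N$, some one-head model as in Section 3.2 has error $1$ at length $N$, yet is $(N,n)$-robust with parameters $(p,\gamma)$ for every $\gamma<R$.*

*(b) Fix a rational $p\in(0,1)$, let $R=2$, and fix $0\le\gamma<R\frac{1-p}{1+p}$. As $n\to\infty$, some such model has error $1$ at length $N$, yet is $(N,n)$-robust with parameters $(e^{-\Omega(n)},\gamma)$.*

*(c) For $N\ge3n+4$, some model in $\mathcal T(1,2,\frac12\ln N)$ with $|z_\perp|\le1$ errs on a word of length $N$, yet has margin $2$ on every subsequence made of the anchor and at most $n$ other symbols.*

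*Proof.* Take $e_a=1$, $e_b=-1$ and $V=1$, so that $R=2$. The ratio of the attention weights $w_a$ and $w_b$ can be chosen freely. Let $\mathcal D_n$ be the point mass on $a^n$, where the margin is $2$.

(a) Let $\mathbf x=a^{N-1}b$ and $w_b=Nw_a$. Then $z_\perp<0$ on $\mathbf x$. The perturbed margin is $2$ unless $b$ is retained, which has probability $p$.

(b) Let $\mathbf x=ab^{N-1}$ and $w_a=(N-2)w_b$. Again $z_\perp<0$. If $B\sim\mathrm{Bin}(N-1,p)$ copies of $b$ are retained, the margin is $2\frac{N-2-B}{N-2+B}$. This is at most $\gamma$ only if $B\ge\frac{2-\gamma}{2+\gamma}(N-2)$. Since $\frac{2-\gamma}{2+\gamma}>p$, a Chernoff bound applies.

(c) Use the same word, treat $\perp$ as one more $b$, and use scores $\pm\frac12\ln(N-1)$, so that $w_a=(N-1)w_b$. The head output is negative on $\mathbf x$. On the stated subsequences it is at least $1/2$, because $n+1\le(N-1)/3$. Let $F_1$ double this output and clip it to $[-1,1]$. $\square$

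Part (a) shows that the factor $1/p$ in Theorem 3.4 is exact. Part (b) shows that the threshold in Theorem 3.4(a) is exact when $1/p$ is an integer. With Liu's inequality, $R\frac{1-p}{1+p}$ is the exact threshold for all $p\le1/3$ as well. By part (c), an unweighted version of Theorem 3.1 would need length $\Omega(e^{2\beta})$ on a class for which (3) is $O(\beta)$.

### 4.2 Weighted Perturbations

In the next two theorems $f$ is constant, so there are no anchors.

**Theorem 4.2 (Alphabet Size).** *Let $k\ge2$, $|\Sigma|\ge2kL+1$, $N\ge4k^L$ and $\lambda=\beta=\ln(N^2+1)$. Let $\Pi$ be any weighted perturbation that keeps at most $n$ symbols of each input in expectation. Then, for some $\mathcal D_N$, a model in $\mathcal T(L,\lambda,\beta)$ is $(n/k^L,1)$-good on $\Pi(\mathcal D_N)$ and has error $1$ at length $N$.*

So at fixed depth, losing only a constant factor in the error requires $n=\Omega(|\Sigma|^L)$. This matches (3) up to powers of $\log N$.

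*Proof.* Use bracket symbols $[_{\ell,a}$ and $]_{\ell,a}$ for $\ell\in[L]$ and $a\in[k]$. Let $W_{L+1}$ be empty, and let $W_\ell$ be the concatenation of the words $[_{\ell,a}\,W_{\ell+1}\,]_{\ell,a}$ for $a=1,\dots,k$. Then $|W_1|\le4k^L$. Pad $W_1$ with the spare symbol to obtain $\mathbf x$ of length $N$.

An address $(a_1,\dots,a_L)\in[k]^L$ selects $L$ nested pairs of brackets in $\mathbf x$. Different addresses have disjoint innermost pairs. So we can fix an address whose $2L$ brackets are all kept with probability at most $n/k^L$.

A state consists of a one-hot symbol and two numbers $u,c\in[0,1]$, both initially $1$. Layer $\ell$ has one head for $[_{\ell,a_\ell}$ and one for $]_{\ell,a_\ell}$. In each head, a key has value $\chi=u\cdot\mathbb 1[\text{its symbol matches}]$ and score $\beta\chi$. From the head outputs $o_1,o_2$, set $t_h=\min\{1,2|o_h|\}$ and update
$$u\leftarrow\min\{t_1,1-t_2\},\qquad c\leftarrow\min\{c,t_1,t_2\}.$$
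The last layer returns $1-2c$. All these maps are $\lambda$-Lipschitz, since $\lambda\ge4$.

The total multiplicity is at most $N^2+1=e^\beta$. So if every $u$ is $0$ or $1$, then $t_h=1$ when some visible key has $\chi=1$, and $t_h=0$ otherwise. In particular, $u$ and $c$ always lie in $\{0,1\}$.

Suppose the first $\ell-1$ selected pairs are kept. We claim that after layer $\ell-1$, we have $u=1$ exactly from the $(\ell-1)$-th selected opening bracket up to, but excluding, its partner (everywhere, if $\ell=1$). In this stretch, the only occurrences of the two symbols sought by layer $\ell$ form the $\ell$-th selected pair. If both are kept, the claim passes to layer $\ell$, and $c$ stays $1$ at $\perp$. Otherwise $c$ becomes $0$ at $\perp$ and remains so.

Hence the margin is $-2$ if all $2L$ brackets are kept, as they are in $\mathbf x$ itself, and it is $2$ otherwise. $\square$

**Theorem 4.3 (Margin and Norms).** *Let $L\ge2$, and let $N\ge8(n+1)$ be even. If a deterministic weighted perturbation keeps at most $n$ symbols and satisfies Theorem 3.1(a) for $\mathcal T(L,\lambda,0)$, then $n+1\ge\lambda^{L-1}/(160\gamma)$.*

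*Proof.* Let $\mathbf x=a^{N/2}b^{N/2}$, and make all scores zero. The first head averages the indicator of $b$. Its outputs on $\Pi(\mathbf x)\circ\perp$ form a set $U\subseteq[0,1]$ of at most $n+1$ points. Let $F_1$ return the distance from the head output to $U$. The second head averages $\min\{1,z_i^1\}$, so its output on the perturbed input is $0$.

On $\mathbf x$, the first head outputs $1-N/(2j)$ for $N/2<j\le N$. These numbers are at least $1/(2N)$ apart. Let $\delta=1/(32(n+1))$. At most $(n+1)(4N\delta+1)\le N/4$ of them lie within $\delta$ of $U$. So the output of the second head at $\perp$ is at least $\delta N/(4(N+1))\ge\delta/5$.

Let $F_2=\lambda(\delta/10-o)$, where $o$ is the output of the second head, and let each later layer multiply the state by $\lambda$. This model errs on $\mathbf x$ and has margin $\lambda^{L-1}/(160(n+1))$ on $\Pi(\mathbf x)$. By Theorem 3.1(a) with $\varepsilon=\gamma'=0$, that margin is at most $\gamma$. $\square$

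## 5 Conclusion

With uniform perturbations, both a large margin and a linear loss in the error are unavoidable. With multiplicities and a non-uniform choice of tokens, performance on short inputs characterizes performance on long ones at every depth.

Our constants are large, and we have not tested the recipe experimentally. Like Awasthi et al. (2025), we assume no positional encodings and do not show that training reaches the required margin. Natural next steps are to handle rotary encodings and to close the gap between $\lambda^{L-1}$ and $\lambda^{4L}$.

## References

- Anil, C., et al. (2022). Exploring length generalization in large language models. In *NeurIPS*.
- Awasthi, P. and Gupta, A. (2023). Improving length-generalization in transformers via task hinting. *arXiv:2310.00726*.
- Awasthi, P., Gupta, A., and Kumar, R. (2025). Length generalization via auxiliary tasks. In *NeurIPS*.
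- Bolya, D., Fu, C.-Y., Dai, X., Zhang, P., Feichtenhofer, C., and Hoffman, J. (2023). Token merging: Your ViT but faster. In *ICLR*.
- Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E., and Prokhorov, B. (2026). Attention under bounded key-query similarity: Space complexity and transformer anisotropy. *arXiv:2610.35020*.
- Datar, M., Gionis, A., Indyk, P., and Motwani, R. (2002). Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6).
- Golowich, N., Jelassi, S., Brandfonbrener, D., Kakade, S. M., and Malach, E. (2025). The role of sparsity for length generalization in transformers. In *ICML*.
- Gong, A., Carrell, A. M., Dwivedi, R., and Mackey, L. (2026). Express language modeling. *arXiv:2606.10944*.
- Henry, M., Rizvi-Martel, M., and Hahn, M. (2026). Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. *arXiv:2610.35715*.
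- Huang, X., et al. (2025). A formal framework for understanding length generalization in transformers. In *ICLR*.
- Izzo, Z., Nichani, E., and Lee, J. D. (2025). Quantitative bounds for length generalization in transformers. *arXiv:2510.27015*.
- Kazemnejad, A., Padhi, I., Natesan Ramamurthy, K., Das, P., and Reddy, S. (2023). The impact of positional encoding on length generalization in transformers. In *NeurIPS*.
- Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. In *SODA*.
- Levin, E. and Chandrasekaran, V. (2026). Any-dimensional learning by sampling. *arXiv:2607.07680*.
- Liu, S. (2026). A sharp bound for weighted Bernoulli sums at their means. *arXiv:2612.17934*.
- Milojević, A. and Sudakov, B. (2026). On the probability a weighted Bernoulli sum exceeds its mean. *arXiv:2606.30287*.
- Ruoss, A., et al. (2023). Randomized positional encodings boost length generalization of transformers. *arXiv:2305.16843*.
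- Veličković, P., Perivolaropoulos, C., Barbero, F., and Pascanu, R. (2025). Softmax is not enough (for sharp size generalisation). In *ICML*.
- Xiao, G., Tian, Y., Chen, B., Han, S., and Lewis, M. (2024). Efficient streaming language models with attention sinks. In *ICLR*.
- Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., and Lin, A. W. (2026). Length generalization bounds for transformers. *arXiv:2603.02238*.

## A Proof of Theorem 3.2

### A.1 The Construction

Let $G$ be as in (3), and set
$$b=\lfloor Te^{1-G_*}\rfloor,\qquad K=2q\,(12\lambda^2qG)^{L-1}.$$
The offset $b$ serves only to make the length independent of $T$. It is $0$ when $\beta=\infty$.

Since $G_*>1$, we have $b+1\le T$. Also $b+1\ge\max\{1,Te^{1-G_*}\}$. Splitting the sum below at $r=b+1$ therefore gives
$$\sum_{r=1}^T\frac1{r+b}\le1+\ln\frac T{b+1}\le G.\tag{4}$$

For finite $\beta$ we have $ZG_*=LZ\cdot2\ln(LZ)\le(LZ)^2$. Since $4e\le12$, it follows that $2eK(e^{2\beta}/\eta)^L\le(ZG_*)^L\le e^{G_*}$. Hence, whenever $b>0$,
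$$bK\,(e^{2\beta}/\eta)^L\le T/2.\tag{5}$$

**Clocks and cells.** For $0\le\ell<L$ we define a nondecreasing sequence $\tau^\ell_1,\dots,\tau^\ell_T$, starting from $\tau^0_t=0$. Two positions lie in the same *level-$\ell$ cell* if they carry the same symbol and have the same value of $\lfloor\tau^\ell_t\rfloor$. Let $r^\ell_t$ be the number of positions $i\le t$ in the level-$\ell$ cell of $t$. Put
$$\tau^{\ell+1}_t=6\lambda^2\Big(\tau^\ell_t+\sum_{i\le t}\frac1{r_i^\ell+b}\Big).\tag{6}$$
Two positions lie in the same *atom* if they share a cell at every level $0,\dots,L-1$.

**Multiplicities.** Define $\rho_0=0$ and $\rho_{k+1}=\rho_k+\lfloor\eta(\rho_k+b)\rfloor+1$. Rank the members of each atom from left to right, starting at $1$. Keep the members of rank $\rho_1,\rho_2,\dots$ and the members that lie in $A$. The multiplicity of a kept member is its rank minus the previous kept rank in its atom, where the latter is $0$ if there is none.

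All these quantities can be computed from left to right. They depend on the parameters of the class but not on the model. No multiplicity exceeds the size of its atom, and hence none exceeds the number of occurrences of its symbol.

**Lemma A.1 (Size).** *There are at most $K$ atoms, and at most $n(T)$ positions outside $A$ are kept.*

*Proof.* Let $P_\ell=1+\tau^\ell_T$. There are at most $qP_\ell$ cells at level $\ell$. By (4), each contributes at most $G$ to the sum in (6). So
$$P_{\ell+1}\le6\lambda^2(1+qG)P_\ell\le12\lambda^2qG\,P_\ell,$$
and $P_\ell\le(12\lambda^2qG)^\ell$. The vector $(\lfloor\tau^\ell_t\rfloor)_{\ell<L}$ is coordinatewise nondecreasing in $t$. It therefore takes at most $\sum_{\ell<L}P_\ell\le2(12\lambda^2qG)^{L-1}$ values. Multiplying by $q$ bounds the number of atoms.

Next, $\rho_1+b\ge b+1$ and $\rho_{k+1}+b\ge(1+\eta)(\rho_k+b)$. If $\rho_k\le T$, then $(1+\eta)^{k-1}\le2T/(b+1)\le e^G$ by (4). Thus $k\le1+2G/\eta\le3G/\eta$. The number of kept positions outside $A$ is at most
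$$\frac{3KG}\eta\le\frac{(12\lambda^2qG)^L}{2\eta}=n(T).\qquad\square$$

**Lemma A.2 (Discrepancy).** *Let $i_1<i_2<\cdots$ be the members of an atom, and let $\Delta_r=\sum_{r'\le r}(1-m_{i_{r'}})$. Then $0\le\Delta_r\le\eta(r+b)$. Moreover, $\sum_{i\le T}m_i\ge T/2$.*

*Proof.* The multiplicities telescope, so $\Delta_r$ equals $r$ minus the last kept rank that is at most $r$. If $\rho_k\le r<\rho_{k+1}$, then $0\le\Delta_r\le r-\rho_k\le\eta(\rho_k+b)\le\eta(r+b)$.

Summing over the atoms gives $T-\sum_im_i\le\eta(T+bK)$. We have $bK\le T$ by (5), so this is at most $2\eta T\le T/2$. $\square$

### A.2 Stability of Attention

**Lemma A.3 (Stability).** *Consider a softmax average of vectors in the unit ball, with fixed multiplicities.*

*(i) If each score changes by at most $\delta$, and each vector moves by at most $\delta'$ within the ball, then the average changes by at most $\delta+\delta'$.*

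*(ii) Deleting keys that hold a fraction $\phi<1$ of the weight changes the average by at most $2\phi$.*

*Proof.* (i) Move the scores linearly over unit time, at speeds $\delta_i$. The attention probabilities satisfy $\dot\pi_i=\pi_i(\delta_i-\bar\delta)$, where $\bar\delta=\sum_i\pi_i\delta_i$. By Cauchy–Schwarz,
$$\sum_i|\dot\pi_i|\le\Big(\sum_i\pi_i(\delta_i-\bar\delta)^2\Big)^{1/2}\le\delta.$$
Moving the vectors afterwards costs at most $\delta'$.

(ii) The old average is $(1-\phi)o'+\phi o''$, where $o'$ is the new average and $\|o'-o''\|\le2$. $\square$

We will compare three pairs of runs. In each pair, the errors $E_\ell$ in the states after layer $\ell$ satisfy $E_0=0$ and, for a constant $C$,
$$E_\ell\le\lambda\big(E_{\ell-1}+3\lambda E_{\ell-1}+C\eta\big).\tag{7}$$
The term $3\lambda E_{\ell-1}$ comes from Lemma A.3(i), since the scores move by at most $2\lambda E_{\ell-1}$ and the values by at most $\lambda E_{\ell-1}$. From (7) we get $E_\ell\le4\lambda^2E_{\ell-1}+C\lambda\eta$, and so
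$$E_L\le\frac{C\lambda\eta\,(4\lambda^2)^L}{4\lambda^2-1}\le\frac{C\gamma}{54}.\tag{8}$$

In the first layer we only ever compare scores at identical pairs of states. This is why Definition 2.4 needs no Lipschitz condition on those scores.

### A.3 Runs with a Sink

Fix $\mathcal M\in\mathcal T(L,\lambda,\beta)$. Let $\omega=bKe^\beta$ if $b>0$, and let $\omega=0$ otherwise. The *run with a sink* adds $\omega$ to every denominator in (2). Equivalently, every head sees one extra key of fixed weight $\omega$ and value $0$. Write $\mathcal M_\omega(\mathbf y,m)$ for its final state. In both cases,
$$bK\,e^{\sigma_h(u,z)}\le\omega\qquad\text{for every head }h\text{ and all states }u,z.\tag{9}$$

In this subsection, $z^\ell_t$ denotes the states of the run with a sink on $(\mathbf y,\mathbf 1)$. The next lemma shows that the clocks control these states, whichever model we fixed.

**Lemma A.4 (Clocks).** *If $0\le\ell<L$, $i<j$ and $y_i=y_j$, then $\lambda\|z^\ell_j-z^\ell_i\|\le\tau^\ell_j-\tau^\ell_i$.*

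*Proof.* For $\ell=0$ both sides vanish. Assume the claim for $\ell$, and fix a head $(\sigma,v)$ of layer $\ell+1$. Let $o(u,t)$ be its output for query $u$ over the sink and the keys $z^\ell_1,\dots,z^\ell_t$.

Take $u=z_i^\ell$ and write $w_t=e^{\sigma(u,z_t^\ell)}$. If $t'\le t$ lies in the level-$\ell$ cell of $t$, then the induction hypothesis gives $\lambda\|z^\ell_t-z^\ell_{t'}\|<1$. Hence $w_{t'}\ge w_t/e$. There are $r_t^\ell$ such positions, and $\omega\ge bw_t$ by (9). So key $t$ holds a fraction at most $e/(r^\ell_t+b)$ of the weight in $o(u,t)$. By Lemma A.3(ii),
$$\|o(u,t)-o(u,t-1)\|\le\frac{2e}{r_t^\ell+b}\qquad(i<t\le j).$$

Let $J=\sum_{i<t\le j}1/(r^\ell_t+b)$. Sum the last bound over $t$, and then change the query using Lemma A.3(i). This gives
$$\|o(z_j^\ell,j)-o(z_i^\ell,i)\|\le\lambda\|z^\ell_j-z^\ell_i\|+2eJ.$$
The bound holds for every head, so
$$\lambda\|z^{\ell+1}_j-z^{\ell+1}_i\|\le\lambda^2\big((1+\lambda)\|z_j^\ell-z_i^\ell\|+2eJ\big)\le6\lambda^2\big(\tau^\ell_j-\tau^\ell_i+J\big).$$
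By (6), the right side equals $\tau^{\ell+1}_j-\tau^{\ell+1}_i$. $\square$

**Lemma A.5 (Reweighting).** *Fix a head of layer $\ell+1\le L$, a query $u$ and a kept position $j$. Let $o$ and $\hat o$ be its outputs over the sink and the keys $z^\ell_1,\dots,z^\ell_j$, with multiplicities $\mathbf 1$ and $m$ respectively. Then $\|o-\hat o\|\le14\eta$.*

*Proof.* Let $w_i=e^{\sigma(u,z_i^\ell)}$, $W=\sum_{i\le j}w_i$ and $g_i=w_i(v(z^\ell_i)-\hat o)$. The definitions of $o$ and $\hat o$ give
$$\sum_{i\le j}g_i-\omega\hat o=(W+\omega)(o-\hat o),\qquad\sum_{i\le j}m_ig_i-\omega\hat o=0.$$
Subtracting,
$$(W+\omega)(o-\hat o)=\sum_{i\le j}(1-m_i)g_i.\tag{10}$$

Let $i_1<\dots<i_k$ be the members of one atom that are at most $j$, and let $w^*$ be the largest of their weights. These positions share a level-$\ell$ cell, so Lemma A.4 gives
$$\sum_{r<k}\lambda\|z^\ell_{i_{r+1}}-z^\ell_{i_r}\|\le\tau^\ell_{i_k}-\tau^\ell_{i_1}<1.$$
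Thus both the scores and the values have total variation at most $1$ along these positions. It follows that each $w_{i_r}\ge w^*/e$, and that the weights have total variation at most $w^*$. Since $\|v(z_i^\ell)-\hat o\|\le2$, we obtain
$$\|g_{i_k}\|\le2w^*,\qquad\sum_{r<k}\|g_{i_r}-g_{i_{r+1}}\|\le3w^*.$$

Summation by parts and Lemma A.2 now give
$$\Big\|\sum_{r\le k}(1-m_{i_r})g_{i_r}\Big\|=\Big\|\Delta_kg_{i_k}+\sum_{r<k}\Delta_r(g_{i_r}-g_{i_{r+1}})\Big\|\le5\eta(k+b)w^*\le5\eta\Big(e\sum_{r\le k}w_{i_r}+\frac\omega K\Big),$$
where the last step uses (9). There are at most $K$ atoms, so the right side of (10) has norm at most $5\eta(eW+\omega)\le14\eta(W+\omega)$. $\square$

Now compare the runs with a sink on $(\mathbf y,\mathbf 1)$ and on $(\mathbf y,m)$. Let $E_\ell$ be the largest distance between their states after layer $\ell$, over all kept positions. In each head of layer $\ell$, first change the multiplicities, which costs $14\eta$ by Lemma A.5. Then change the states, which costs $3\lambda E_{\ell-1}$. This proves (7) with $C=14$. Since position $T$ is kept, (8) gives
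$$\|\mathcal M_\omega(\mathbf y,m)-\mathcal M_\omega(\mathbf y,\mathbf 1)\|\le14\gamma/54.\tag{11}$$

### A.4 Removing the Sink

**Lemma A.6 (Sink Removal).** *If the multiplicities $m'$ keep position $T$ and satisfy $\sum_im'_i\ge T/2$, then $\|\mathcal M_\omega(\mathbf y,m')-\mathcal M(\mathbf y,m')\|\le6\gamma/54$.*

*Proof.* If $b=0$ the two runs coincide. So assume $b>0$, in which case $\beta$ is finite. Let $\mu_j=\sum_{i\le j}m_i'$ and $t_\ell=bK(e^{2\beta}/\eta)^\ell$. By (5), $\mu_T\ge t_L$. Let $E_\ell$ be the largest distance between the states of the two runs after layer $\ell$, over kept positions $j$ with $\mu_j\ge t_\ell$.

Fix such a $j$ and a head of layer $\ell\ge1$. Call a kept key $i$ *early* if $\mu_i<t_{\ell-1}$. The early keys have total multiplicity below $t_{\ell-1}$, so their total weight is at most $t_{\ell-1}e^\beta$ in either run. The sink has weight $t_0e^\beta\le t_{\ell-1}e^\beta$. The total weight seen by $j$ is at least
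$$t_\ell e^{-\beta}=t_{\ell-1}e^\beta/\eta.$$

By Lemma A.3(ii), deleting the early keys and the sink changes the head output by at most $4\eta$ in the run with the sink. Deleting the early keys changes it by at most $2\eta$ in the other run. The remaining keys include $j$, and their states in the two runs differ by at most $E_{\ell-1}$. This proves (7) with $C=6$, and (8) finishes the proof. $\square$

*Proof of Theorem 3.2.* Lemma A.1 bounds the number of kept positions. By Lemma A.2, Lemma A.6 applies to both $m'=\mathbf 1$ and $m'=m$. Together with (11), this gives
$$\|\mathcal M(\mathbf y,m)-\mathcal M(\mathbf y,\mathbf 1)\|\le\frac{(6+14+6)\,\gamma}{54}<\frac\gamma2 .$$
The multiplicities were chosen before $\mathcal M$, so the bound holds for the whole class at once. $\square$

## B Proof of Lemma 3.5

By monotonicity, we may assume that each index is included with probability exactly $p$. Let $k=\lceil1/p\rceil$. Place the weights $a_i$ at independent uniform points of the circle $\mathbb R/\mathbb Z$. Call an arc *heavy* if it carries weight at least $a([N])/k$.

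Fix the points, and let $\Theta$ be the set of $\theta$ for which $[\theta,\theta+1/k)$ is heavy. The $k$ arcs starting at $\theta,\theta+1/k,\dots,\theta+(k-1)/k$ partition the circle, so one of them is heavy. Hence $\Theta$, which is a finite union of arcs, has measure at least $1/k$.

Let $t=p-1/k\ge0$. For every $\theta\in\Theta-[0,t]$, the arc $[\theta,\theta+p)$ contains a heavy arc and is therefore heavy. Extending $\Theta$ backwards by $t$ either covers the circle or adds measure $t$ inside some gap. So $\Theta-[0,t]$ has measure at least $\min\{1,1/k+t\}=p$.

Thus, for every placement of the points, a uniformly random arc of length $p$ is heavy with probability at least $p$. For each fixed arc of length $p$, the set of indices placed in it is distributed as $S$. Averaging over the placement proves the lemma. $\square$
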